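# Three-way Learnability beyond Realizability: The Optimal Sample Complexity under an Error Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines, up to absolute constants, the minimax sample complexity of three-way learning, with no realizability assumption. The learner competes with the least abstaining orthopair whose error is within a given budget. It has separate tolerances for error and abstention, either of which may be zero. The upper and lower bounds match, logarithmic factors included, in six parameters: the budget, the two tolerances, the confidence, and the two dimensions introduced by Campagner and Ciucci. At budget zero, the result corrects their generalization of the Fundamental Theorem of Learning and, by allowing improper learners, removes its quadratic dependence on the abstention tolerance. At positive budgets, it shows that learning the labels can be polynomially cheaper than learning where to abstain.**

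## I. Introduction

Classifiers that may withhold a prediction have been studied under several names, including the reject option [1], selective prediction [2], reliable learning [3] and Three-way Decision (TWD) [4]. In each case a learner must control two quantities at once: how often it errs and how often it abstains.

Campagner and Ciucci [5] formulated a PAC model for this problem. They attach to a class of orthopairs an error dimension $d_e$ and an abstention dimension $d_a$, and assume *weak realizability*: some member of the class never errs. Their main theorem states that error $\epsilon$ and excess abstention probability $\beta$ are attained, with confidence $1-\delta$, from

$$O\Big(\max\Big\{\frac{d_e+\ln(1/\delta)}{\epsilon},\ \frac{d_a+\ln(1/\delta)}{\beta^2}\Big\}\Big)\tag{1}$$

examples. No lower bound is given.

In this article we replace weak realizability by an error budget $\eta\ge0$ and find the optimal sample complexity of the resulting problem. For $\eta=0$ our result shows that (1) lacks a necessary term, and that its $1/\beta^2$ term disappears once the learner may leave the class. For $\eta>0$ it shows that $d_e$ and $d_a$ enter with different powers of the parameters. Section II gives the background and discusses earlier work. Section III states and proves the main result and derives its consequences. Section IV lists open problems.

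## II. Background

### A. Three-way Decision and Orthopairs

Let $X$ be the instance space, $Y=\{0,1\}$, $Z=X\times Y$, and $\mathcal D$ a distribution on $Z$. We write $\mathcal Du$ for the mean of a function $u$, and $\mathcal D_Su$ for its mean on a sample $S$. Subsets of $X$ are measured by the marginal. The usual measurability assumptions are in force.

**Definition 1.** *An* orthopair *[6] is a pair $O=(P,N)$ of disjoint subsets of $X$. It predicts 1 on $P$, predicts 0 on $N$, and abstains on the boundary $Bnd_O=X\setminus(P\cup N)$. Its error set is $A_O=(P\times\{0\})\cup(N\times\{1\})$.*

For a class $\mathcal O$ of orthopairs, $AVC(\mathcal O)$ is the VC dimension of its boundaries. $EVC(\mathcal O)$ is the largest size of a set on which $\mathcal O$ realizes every binary labeling without abstaining [5].

**Definition 2.** *A* randomized orthopair *is a function $f:Z\to[0,1]$ with $c_f(x):=f(x,0)+f(x,1)\le1$. At $x$ it predicts $1-y$ with probability $f(x,y)$, and abstains with probability $1-c_f(x)$. Its error is $\mathcal E(f)=\mathcal Df$ and its abstention rate is $\mathcal B(f)=1-\mathcal Dc_f$.*

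An orthopair $O$ is identified with $\mathbb 1_{A_O}$. For $z=(x,y)$ let $\bar z=(x,1-y)$. Let $\bar{\mathcal D}$ be the law of $\bar z$ and put $\mu=\mathcal D+\bar{\mathcal D}$, so that $\mu f=\mathcal Dc_f$.

If $\mathcal E(g)\le\mathcal E(f)$ and $\Delta=\mathcal D(f-g)_+$, then

$$\mathcal D|f-g|\le2\Delta,\qquad \mu(f-g)_+\le2\Delta+\mathcal D(c_f-c_g)_+.\tag{2}$$

The first inequality is immediate. The second follows from it and from $(f-g)_+(\bar z)\le(c_f-c_g)_+(x)+(g-f)_+(z)$.

### B. Computational Learning Theory

Throughout, $L=\ln(1/\delta)\ge1$, and the symbols $\lesssim$, $O(\cdot)$, $\Theta(\cdot)$ hide only absolute constants. We use the optimal agnostic learner of Mathiasen, Qian and Zhivotovskiy.

**Theorem 1 ([7]).** *For every binary class of VC dimension $d\ge1$ there is a learner that, from $n$ examples and with probability at least $1-\delta$, returns a classifier of risk at most $R+O(\sqrt{R(d+L)/n}+(d+L)/n)$, where $R$ is the best risk in the class.*

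We also need three standard facts. The first two concern a family of sets of VC dimension $d$.

**(F1)** The family has at most $(e(1+m/d))^d$ traces on $m$ points (Sauer's lemma). Hence its pairwise differences and symmetric differences have VC dimension $O(d)$. Under a measure of total mass at most $v$, and for $t\le v$, the family splits into $\exp(O(d\ln(ev/t)))$ cells of diameter at most $t$ [8].

**(F2)** For $p,\theta\in(0,1]$, a sample of size $O((d\ln(e/p)+L)/(p\theta^2))$ satisfies, with probability $1-\delta$,
$$|\mathcal D_S(V)-\mathcal D(V)|\le\theta(\mathcal D(V)+p)$$
for every $V$ in the family [9]. Apply this to symmetric differences with $\theta=1/2$, and keep one set per trace. The result is a *$p$-net*: every set is within distance $p$ of a kept one. The net has log-cardinality $O(d\ln(e/p)+L)$.

**(F3)** For $N$ fixed functions with values in $[-1,1]$ and $\kappa=(\ln N+L)/n$, Bernstein's inequality gives $|\mathcal D_Su-\mathcal Du|\lesssim\sqrt{\kappa\,\mathcal D|u|}+\kappa$ for all of them, with probability $1-\delta$. For $u\ge0$, the two means therefore agree within a factor 2, up to an additive $O(\kappa)$.

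Several works are close to our problem. Fully reliable learning [3] uses the same zero-error benchmark as [5]. Gangrade, Kag and Saligrama [10] allow an error budget and obtain deviations of order $\sqrt{d\ln n/n}$ in error and coverage. Kalan, Deng and Hamidi [11] treat class-conditional budgets and show that $\sqrt{d/n}$ is minimax, up to logarithms and to constants that depend on the budgets. These bounds involve a single dimension and do not identify the dependence on the budget. For comparators that never abstain, Bousquet and Zhivotovskiy [12] obtain fast agnostic rates at a fixed abstention cost, and Jiang [13] determines the realizable rates.

Our proof borrows the following ideas.

- Abstaining where good classifiers disagree is from [12]. Such disagreements are also exploited in [14].
- Running a learner on every trace of a sample is from [15].
- The exponential weights in Lemma 3 are those of [16], applied to abstention in [17].
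- Step 4 is modeled on the star algorithm [18].
- Random abstention to meet an error constraint exactly appears in [11].

## III. Three-way Learning under an Error Budget

Let $\mathcal B^*_\eta=\inf\{\mathcal B(O):O\in\mathcal O,\ \mathcal E(O)\le\eta\}$.

**Definition 3.** *A learner, possibly randomized,* $(\eta,\epsilon,\beta,\delta)$-learns *$\mathcal O$ if the following holds for every $\mathcal D$ under which some $O\in\mathcal O$ has $\mathcal E(O)\le\eta$. With probability at least $1-\delta$, it returns a randomized orthopair $f$ with*

$$\mathcal E(f)\le\eta+\epsilon,\qquad\mathcal B(f)\le\mathcal B^*_\eta+\beta.\tag{3}$$

*We denote by $m^*$ the least sample size that suffices for every class with $EVC\le d_e$ and $AVC\le d_a$.*

For $\eta=0$, condition (3) is the success criterion of [5] with $\beta=\alpha/\lambda_a$, where $\alpha$ is their tolerance and $\lambda_a$ their abstention cost. Unlike [5], we do not require $f\in\mathcal O$. Section III-D shows that this freedom is necessary.

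Put

$$\tau=\eta+\epsilon,\qquad a=\epsilon+\eta\beta,\qquad b=\epsilon+\beta,\qquad w=\tau b/a.$$

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $d_e,d_a\ge1$, $\delta\in(0,c_0]$ and $\eta,\epsilon,\beta\in[0,c_0]$ with $a>0$,*

$$m^*=\Theta\left(\frac{\eta+\epsilon}{(\epsilon+\eta\beta)^2}\Big(d_a\ln\frac ew+\ln\frac1\delta\Big)+\frac{d_e}{\epsilon+\eta\beta}+\frac{d_e(\eta+\epsilon)}{(\epsilon+\beta)^2}\right).\tag{4}$$

*The upper bound holds whenever $a>0$, $\eta+\epsilon+\beta\le1$ and $\delta\le1/3$.*

The learner lists candidate boundaries and builds a classifier for each. It certifies these classifiers to have error $\eta+O(a)$, at a cost of $O(b)$ in abstention. It then combines two of them, and finally trades error against abstention to reach (3).

We use the notation

$$d=d_e+d_a,\quad\Lambda=d_a\ln(e/w)+L,\quad\rho=a/\tau,\quad r=b/a,\quad\ell=\ln(e/\rho).$$

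Then $\rho\le1\le r$ and $w=\tau r=b/\rho$. Moreover $w\le1$, because $\tau b=\epsilon(\eta+\epsilon+\beta)+\eta\beta\le a$. Let $n$ be a large constant multiple of the expression in (4), so that

$$\Lambda/n\le a^2/\tau=\rho a,\qquad(d+L)/n\le\min\{a,\,b^2/\tau\}.\tag{5}$$

The learner makes a bounded number of passes, each on a fresh sample of size $O(n)$. Each probabilistic claim below is conditional on earlier passes and fails with probability $O(\delta)$. Dividing $\delta$ by a constant accounts for all of them. Thresholds written with $C$ are large absolute constants, chosen in order of appearance.

By (F3), a finite list can be *screened* in two ways.

- If $\kappa\lesssim t$, we keep the functions $u\ge0$ with $\mathcal D_Su\le Ct$. Those with $\mathcal Du\lesssim t$ survive, and all survivors have $\mathcal Du\lesssim t$, with a larger constant.
- If $\sqrt{\tau\kappa}\lesssim t\le\tau$, the test $\mathcal D_Sf\le\eta+Ct$ does the same for the property $\mathcal E(f)\le\eta+O(t)$.

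Finally, fix $O^*\in\mathcal O$ with $\mathcal E(O^*)\le\eta$ and $\mathcal B(O^*)\le\mathcal B^*_\eta+b$, and let $A^*=A_{O^*}$.

### A. Auxiliary Results

**Lemma 1.** *The error sets of $\mathcal O$ have VC dimension $O(d)$. Given $u,v,v':Z\to[0,1]$, define for $U\subseteq Z$*
$$R(U)=\mathcal D(u\mathbb 1_U)+\mathcal D(v\mathbb 1_{U^c})+\bar{\mathcal D}(v'\mathbb 1_{U^c}).$$
*From $m$ examples one can find $U$ with $R(U)\le R(A^*)+O(\sqrt{R(A^*)(d+L)/m}+(d+L)/m)$.*

*Proof.* On $k$ instances the boundaries have at most $(e(1+k/d))^d$ traces. Once a trace is fixed, the labelings of the remaining instances form a binary class of VC dimension at most $d_e$. A shattered set of size $k$ thus satisfies $2^k\le(e(1+k/d))^{2d}$, so $k\lesssim d$.

Given an example $z$, choose uniformly one of three actions: emit $(z,0)$ with probability $u(z)$; emit $(z,1)$ with probability $v(z)$; or emit $(\bar z,1)$ with probability $v'(\bar z)$. If nothing is emitted, emit a dummy point that lies in no set and has label 0. The binary risk of $U$ on these data is $R(U)/3$, and Theorem 1 applies. □

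The next lemma certifies many candidates without paying for a union bound over all of them. Its proof shows that a candidate can look much better than it is only if a small modification improves it by a comparable amount.

**Lemma 2.** *Let $0<t\le\min\{b,\tau\}$, $\Gamma\ge L$ and $n\gtrsim\tau\Gamma/t^2$. Put $K=\lceil\log_2(\tau/t)\rceil$ and $\theta_k=2^{k/2}t/\tau$.*

*Let $\mathcal G$ be a known list of randomized orthopairs, and let each $g\in\mathcal G$ have a known nonempty list of randomized orthopairs, called its* moves. *Assume that all these have error $O(\tau)$, and that all lists have log-cardinality $O((K+1)\Gamma)$. A* modification *of $g$ is a mixture $(1-\theta)g+\theta h$, where $h$ is a move of $g$ and $0\le\theta\le\sqrt{t/\tau}$.*

*Suppose there are partitions $\mathcal P_0,\dots,\mathcal P_{K-1}$ of $\mathcal G$, possibly depending on $\mathcal D$, with $\ln|\mathcal P_k|\lesssim(k+1)\Gamma$ and the following property. Whenever $g,g'$ share a cell of $\mathcal P_k$ and $\mathcal E(g')\le\mathcal E(g)$, some modification $f$ of $g$ satisfies*

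$$\mathcal E(f)\le\max\{\eta,\ \mathcal E(g)-\theta_k\mathcal D(g-g')_+\}+O(t),\qquad\mathcal D|c_f-c_g|\lesssim b.\tag{6}$$

*Then the learner can accept a sublist of $\mathcal G$ and compute, for every accepted $g$, a modification $g^+$ with $\mathcal E(g^+)\le\eta+O(t)$ and $\mathcal D|c_{g^+}-c_g|\lesssim b$. Any one fixed $g$ with $\mathcal E(g)\le\eta+O(t)$ is accepted.*

*Proof.* Accept $g$ if $\mathcal D_Sg\le\eta+Ct$. The last claim is (F3) for a single function.

Put $\kappa=t^2/\tau\gtrsim\Gamma/n$, and note that $(K+1)^2\kappa\lesssim t$. Fix a member of least error in each cell. Let $\pi_k$ be this member for the cell of $g$ in $\mathcal P_k$, and let $\pi_K=g$. With $\Delta_k=\mathcal D(g-\pi_k)_+$, inequality (2) gives $\mathcal D|\pi_{k+1}-\pi_k|\le2(\Delta_k+\Delta_{k+1})$.

As $g$ varies there are $\exp(O((k+1)\Gamma))$ pairs $(\pi_k,\pi_{k+1})$. Apply (F3) at level $k$ with failure probability $2^{-k}\delta$. Simultaneously for all $g$ and $k$, we obtain $(\mathcal D-\mathcal D_S)\pi_0\lesssim t$ and

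$$(\mathcal D-\mathcal D_S)(\pi_{k+1}-\pi_k)\lesssim\sqrt{(k+1)\kappa(\Delta_k+\Delta_{k+1})}+(k+1)\kappa.$$

Let $\Psi=\max_{k<K}\theta_k\Delta_k$, with $\Psi=0$ if $K=0$. Then $\kappa\Delta_k\le t\Psi2^{-k/2}$. Summing over $k$,

$$\mathcal E(g)-\mathcal D_Sg\le O(t+\sqrt{t\Psi})\le\Psi+O(t).$$

For accepted $g$, apply (6) with $g'=\pi_k$ at an index $k$ attaining $\Psi$; if $K=0$, take $f=g$. This gives a modification $f$ with $\mathcal E(f)\le\eta+O(t)$ and $\mathcal D|c_f-c_g|\lesssim b$.

It remains to find such a modification. Let $g^+$ minimize $\mathcal D_Sf$ among the modifications with $\mathcal D_S|c_f-c_g|\le Cb$. Since $f-g=\theta(h-g)$, applying (F3) to all pairs $(g,h)$ gives, for all modifications,

$$|(\mathcal D-\mathcal D_S)(f-g)|\lesssim\sqrt{t/\tau}\,\big(t\sqrt{K+1}+(K+1)\kappa\big)\lesssim t.$$

Likewise, the true and empirical means of $|c_f-c_g|$ agree within a factor 2, up to $O((K+1)\kappa)=O(b)$. The modification found above is therefore feasible, and $g^+$ has the required properties. □

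Note that $\theta_k\le\sqrt{t/\tau}$ for $k<K$. The third lemma removes excess error by abstaining. Put

$$s=b\sqrt\rho,\qquad\gamma=(d\ell+L)/n.$$

**Lemma 3.** *Given a randomized orthopair $f$ with $\mathcal E(f)\lesssim\tau$ and numbers $\xi\ge0$, $M\ge2$, the learner can compute $f'$ with $0\le f'\le f$ and the following guarantee. If $\mathcal E(f)\le\eta+\xi$ and $\mathcal D(c_f\mathbb 1_{Bnd_{O^*}})\le s$, then*

$$\mathcal E(f')\le\eta+O(a+\gamma/\ln M),\qquad\mu(f-f')\lesssim M(\xi+s+\gamma).$$

*Proof.* We first build a list $\mathcal U$ of functions $0\le u\le f$, which are candidate parts of $f$ to delete.

Suppose that $\chi:=\mathcal E(f)-\eta>0$. Let $\Delta=\mathcal D(f\mathbb 1_{Z\setminus A^*})\ge\chi$. By (2), $\mu(f\mathbb 1_{Z\setminus A^*})\le2\Delta+s$. Put $i=\lfloor\chi/a\rfloor$, $j=\lceil\Delta/a\rceil$ and

$$R(U)=\mathcal D(f\mathbb 1_{U\setminus A^*})+\frac a{ja+s}\,\mu(f\mathbb 1_{U^c}).$$

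Then $R(A^*)\le2a$. Lemma 1 with $m=\lceil(d+L)/a\rceil$ yields $U$ with $R(U)\lesssim a$. Hence $\mathcal D(f\mathbb 1_{U^c})\ge\Delta-O(a)$ and $\mu(f\mathbb 1_{U^c})\lesssim ja+s$. The function $u^*=(i/j)f\mathbb 1_{U^c}$ therefore satisfies

$$\mathcal Du^*\ge\chi-O(a),\qquad\mu u^*\lesssim\xi+s.\tag{7}$$

The learner does not know $i$, $j$ or $A^*$, so it tries all possibilities. There are $O(\rho^{-2})$ pairs $i\le j$ to try. The set $A^*$ enters the run only through the weight $f\mathbb 1_{Z\setminus A^*}$. Implement this weight by tossing a coin of bias $f(z)$ and consulting $A^*$ only on heads. There are $O(m\tau+L)=O((d+L)/\rho)$ heads. By (F1), the error sets have $\exp(O(d\ell+L))$ traces on these examples.

Running all possibilities with the same examples and coins gives a list $\mathcal U$ with $\ln|\mathcal U|\lesssim n\gamma$, which contains $u^*$ if $\chi>0$. Screen it so that all members have $\mu u=\mathcal Dc_u\lesssim\xi+s+\gamma$, and add the zero function. By (7), $u^*$ survives.

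On fresh examples $z_1,\dots,z_n$, let $p_t$ be the distribution on $\mathcal U$ proportional to $M^{u(z_1)+\dots+u(z_{t-1})}$. Define

$$\varphi_t(z)=\log_M\sum_up_t(u)M^{u(z)},\qquad f'=f-\frac1n\sum_{t=1}^n\varphi_t.$$

Clearly $0\le\varphi_t\le f$. Since $M^v\le1+(M-1)v$ on $[0,1]$, we also have $\varphi_t\le2M\sum_up_t(u)u$. This proves the bound on $\mu(f-f')$.

The error bound is trivial if $\chi\le0$. Otherwise, telescoping the normalizing constants gives

$$\sum_t\varphi_t(z_t)\ge\sum_tu^*(z_t)-\frac{\ln|\mathcal U|}{\ln M}.$$

Both $\varphi_t$ and $u^*$ are bounded by $f$, so their conditional variances are $O(\tau)$. By Freedman's martingale form of Bernstein's inequality [19], replacing each summand by its conditional mean costs $O(\sqrt{n\tau L}+L)=O(na)$ in total. Hence $\frac1n\sum_t\mathcal D\varphi_t\ge\mathcal Du^*-O(a+\gamma/\ln M)$, and (7) completes the proof. □

### B. Proof of the Upper Bound

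Use (F2) to build an $s$-net $\mathcal Q$ of the boundaries. Since $s=\rho^{3/2}w$, this takes $O(\Lambda\ell/s)\lesssim\Lambda/(\rho^2\tau)\le n$ examples. Moreover,

$$\ln|\mathcal Q|+L\lesssim d_a\ln(e/s)+L\lesssim\Lambda\ell\lesssim na.\tag{8}$$

Fix $Q^*\in\mathcal Q$ within distance $s$ of $Bnd_{O^*}$.

We say that $f$ *fits* $Q$ if $f$ vanishes on $Q\times Y$ and $\mathcal D(\mathbb 1_{X\setminus Q}(1-c_f))\lesssim b$. A *$t$-list* is a family $(f_Q)$, indexed by a subset of $\mathcal Q$ containing $Q^*$, in which every $f_Q$ fits $Q$ and has error at most $\eta+O(t)$. By (8), a family $(f_Q)$ with each $f_Q$ vanishing on $Q\times Y$ can be screened for fitting.

**Step 1: a $\min\{b,\tau\}$-list.** There are three cases. In the first two, for each $Q\in\mathcal Q$ put $T=(X\setminus Q)\times Y$ and apply Lemma 1 to

$$R(U)=\mathcal D(T\cap U)+\lambda\bar{\mathcal D}(T\setminus U),\qquad\lambda=\min\{1,\tau/b\}.$$

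All runs share one sample, and only the run for $Q^*$ has to succeed. For that run, $R(A^*)\le\eta+\lambda(\eta+s)\lesssim\tau$.

*Case $b\ge\tau$.* Let $f_Q=\mathbb 1_U$ at those $x\notin Q$ for which exactly one of $(x,0),(x,1)$ lies in $U$, and abstain elsewhere. An abstention outside $Q$ implies $z\in U$ or $\bar z\notin U$. For $Q^*$, the error is thus at most $R(U)\lesssim\tau$, and the abstention outside $Q^*$ is at most $R(U)/\lambda\lesssim b$. Screen for fitting and for error $O(\tau)$, as (8) permits.

*Case $\tau^3\le b<\tau$.* Let $f_Q(z)=\frac12\mathbb 1_T(z)(\mathbb 1_U(z)+1-\mathbb 1_U(\bar z))$. This abstains exactly on $Q$ and has error $R(U)/2$. For $Q^*$, the error is at most $\eta+O(b)$ by (5). In this case $1/\rho=\tau r/b\le r^3/w^2$, so

$$\ln|\mathcal Q|+L\lesssim\Lambda+d_a\ln r\lesssim r^2\Lambda\le nb^2/\tau.$$

We can therefore screen for error $\eta+O(b)$.

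*Case $b<\tau^3$.* We apply Lemma 2 with $t=b$ and $\Gamma=d_e+d_a\ln(e/\tau)+L$. Since $\Gamma\lesssim d_e+r^2\Lambda$, we have $n\gtrsim\tau\Gamma/b^2$. Since $\tau/b\ge b^{-2/3}$, we have $\ln(e/b)\lesssim K+1\lesssim\tau/b$.

Random label flips give examples from $\mu/2$. By (F2), $O(n)$ of them yield a $b$-net $\mathcal G$ of the error sets under $\mu/2$, with $\ln|\mathcal G|\lesssim(K+1)\Gamma$. Screen $\mathcal G$ for error $O(\tau)$. A member $g^*$ with $\mu|g^*-\mathbb 1_{A^*}|\le2b$ survives.

The moves of $g$ are indexed by pairs $g',g''\in\mathcal G$. The move $h$ takes the majority vote of $g,g',g''$ where all three predict, and copies $g$ elsewhere. It satisfies $c_h=c_g$ and $\mathcal E(h)\le\mathcal E(g)+\mathcal E(g')\lesssim\tau$.

To define $\mathcal P_k$, first split $\mathcal G$ into cells whose boundaries have diameter at most $\tau2^{-k}$. Fix a member $g''$ of each cell. Then split that cell so that the error sets have diameter at most $\tau2^{-k}$ under the restriction of $\mathcal D$ to the error set of $g''$. This restriction has mass $O(\tau)$, so (F1) gives

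$$\ln|\mathcal P_k|\lesssim d_a\ln(e2^k/\tau)+d(k+1)\lesssim(k+1)\Gamma.$$

Let $g,g'$ share a cell. The move $h$ given by $g'$ and the corresponding $g''$ errs only in one of three events:

- both $g$ and $g'$ err;
- $g$ predicts, while $g'$ or $g''$ abstains;
- $g''$ errs, and exactly one of $g,g'$ errs.

The last two events have probability $O(\tau2^{-k})$. Hence $\mathcal E(h)\le\mathcal E(g)-\mathcal D(g-g')_++O(\tau2^{-k})$. As $\theta_k\tau2^{-k}\le t$, condition (6) holds with $\theta=\theta_k$.

Lemma 2 accepts $g^*$ and returns classifiers $g^+$ of error at most $\eta+O(b)$, with unchanged boundaries. Screen all functions $g^+\mathbb 1_{(X\setminus Q)\times Y}$ for fitting $Q$; their log-cardinality is $O(nb)$. The pair $(g^*,Q^*)$ survives. Keeping one survivor for each $Q$ that has one gives a $b$-list.

**Step 2: improving the entry at $Q^*$.** By (5),

$$\gamma\lesssim a\big(1+\ell\min\{1,\rho r^2\}\big).$$

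Apply Lemma 3 to every $f_Q$, with $M=2$ and $\xi=O(b)$. Its hypotheses hold for $Q^*$.

If $r\le\rho^{-1/4}$, then $\gamma\lesssim a$. The entry at $Q^*$ now has error at most $\eta+O(a)$, and its abstention has grown by $O(b)$.

If $r>\rho^{-1/4}$, then $\gamma\lesssim a\ell\lesssim b$. The abstention has again grown by $O(b)$, and the error is at most $\eta+O(a\ell)$. Apply Lemma 3 once more, with $\xi=O(a\ell)$ and $M=2\rho^{-1/8}$. Then $\gamma/\ln M\lesssim a$ and

$$M(\xi+s+\gamma)\lesssim a\rho^{-1/4}+b\lesssim b,$$

so the same conclusion holds.

No entry has increased pointwise. After screening for fitting, we still have a $\min\{b,\tau\}$-list, and now $\mathcal E(f_{Q^*})\le\eta+O(a)$.

**Step 3: an $a$-list.** Apply Lemma 2 to this list with $t=a$, $\Gamma=\Lambda$, and moves $h=\min\{g,g'\}$ for $g'$ in the list. The cardinality condition follows from (8). Let $\mathcal P_k$ split the indices $Q$ into cells of diameter at most $w2^{-k}$. By (F1), $\ln|\mathcal P_k|\lesssim(k+1)\Lambda$.

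Let $g,g'$ share a cell, with $\mathcal E(g')\le\mathcal E(g)$, and put $\Delta=\mathcal D(g-g')_+$. Then $\mathcal E(h)=\mathcal E(g)-\Delta$. Since $g$ and $g'$ fit their indices, (2) gives

$$\mathcal D|c_g-c_h|=\mu(g-g')_+\lesssim\Delta+w2^{-k}+b.$$

Take $\theta=\min\{\theta_k,(\mathcal E(g)-\eta)_+/\Delta\}$, or $\theta=0$ if $\Delta=0$. The first part of (6) is then immediate. The second holds because $\theta\Delta\le(\mathcal E(g)-\eta)_+\lesssim b$ and $\theta_kw2^{-k}\le\rho w=b$.

The entry at $Q^*$ is accepted, and $g^+\le g$ always. So the outputs form an $a$-list.

**Step 4: combining two entries.** Among the indices of the $a$-list, let $Q_1$ minimize $\mathcal D_S(Q)$, and let $Q_2$ maximize $\mathcal D_S(Q_1\setminus Q)$. Put

$$f=f_{Q_1}+\rho\,\mathbb 1_{Q_1\times Y}\,f_{Q_2}.$$

This is a randomized orthopair, and $\mathcal E(f)\le(1+\rho)(\eta+O(a))\le\eta+O(a)$.

Apply (F2) to differences of boundaries, with $p=w$ and $\theta=\rho/10$. This needs $O(\Lambda/(w\rho^2))=O(n)$ examples. Let $v=\mathcal D(Q_1\setminus Q^*)$ and $v'=\mathcal D(Q^*\setminus Q_1)$. The choice of $Q_1$ gives $v-v'\le\frac\rho{10}(v+v'+2w)$. Whether or not $v>v'$, it follows that

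$$\mathcal D(Q_1)-\mathcal D(Q^*)=v-v'\le\rho(v+w)/5.$$

The choice of $Q_2$ gives $1.1\,\mathcal D(Q_1\setminus Q_2)\ge0.9v-0.2w$, so $\mathcal D(Q_1\setminus Q_2)\ge v/2-w$. Using $\rho w=b$,

$$\mathcal B(f)\le\mathcal D(Q_1)-\rho\,\mathcal D(Q_1\setminus Q_2)+O(b)\le\mathcal D(Q^*)+O(b)\le\mathcal B^*_\eta+O(b).$$

**Step 5: meeting the tolerances.** Multiplying $\epsilon$ and $\beta$ by a small constant multiplies $a$ and $b$ by that constant, and changes (4) by a constant factor. We may thus assume that

$$\mathcal E(f)\le\eta+a/20,\qquad\mathcal B(f)\le\mathcal B^*_\eta+b/20.\tag{9}$$

If $\beta\ge\epsilon$, return $(1-\beta/2)f$. Its error is at most $\eta-\eta\beta/2+a/20\le\eta+\epsilon$. Its abstention rate is at most $\mathcal B^*_\eta+\beta/10+\beta/2$.

If $\beta<\epsilon$, then $a\le b\le2\epsilon$. By (F3), $O(L/\epsilon)=O(n)$ examples give an estimate $\hat B$ with $\hat B\le2\mathcal B(f)+\epsilon/20$ and $\mathcal B(f)\le2\hat B+\epsilon/20$. Replace each abstention by the label 0 with probability $p=\min\{1,\epsilon/(4\hat B)\}$. The error grows by at most $p\mathcal B(f)\le0.55\,\epsilon$. If $p=1$, no abstention remains. Otherwise the abstention rate falls by $p\mathcal B(f)\ge\epsilon/10\ge b/20$.

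In both cases (3) holds. □

### C. Proof of the Lower Bound

It suffices to prove each of the four terms of (4) separately. Write $\mathrm{kl}$ for the binary relative entropy, and recall that $\mathrm{kl}(q,p)\le(p-q)^2/(p(1-p))$. In this subsection $d$ stands for $d_a$ or $d_e$.

Let $X=([d]\times[k])\cup\{\circ\}$. For $j\in[k]^d$, call the points $(i,j_i)$ *special* and the other grid points *ordinary*. We use two classes indexed by $j$.

- In $\mathcal O_a$, the orthopair $O_j$ abstains on ordinary points and predicts 0 elsewhere. Here $AVC=d$ and $EVC=0$.
- In $\mathcal O_e$, the orthopair $O_j$ predicts 1 on special points and 0 elsewhere. Here $EVC=d$ and $AVC=0$.

Given $v\le1/k$ and $p,q\in[0,1]$, let $\mathcal D_j$ give mass $v/d$ to each grid point and the remaining mass to the example $(\circ,0)$. The label is 1 with probability $q$ on special points and $p$ on ordinary ones.

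We use the following decoding argument twice. Let $k\ge k_0:=2^{16}$. Suppose that, under every $\mathcal D_j$ and with probability at least $1/2$, a learner using $m$ examples produces $\psi:[d]\times[k]\to[0,1]$ within $\ell_1$-distance $d/2$ of the indicator of the special points. Then

$$m\,v\,\mathrm{kl}(q,p)\ge\tfrac1{16}\,d\ln k.\tag{10}$$

To see this, estimate $j_i$ by maximizing $\psi$ in row $i$. Each wrong row contributes at least 1 to the distance, so at least half of the rows are right. For uniform $j$, a fixed guess achieves this with probability at most $2^dk^{-d/2}\le k^{-d/4}$. Fano's inequality gives $\frac12\le(I+\ln2)/(\frac d4\ln k)$, where $I$ is the mutual information between $j$ and the sample. Comparison with the distribution in which every grid point is ordinary gives $I\le mv\,\mathrm{kl}(q,p)$, and (10) follows.

*The term $\tau d_a\ln(e/w)/a^2$.* Use $\mathcal O_a$. Put $C_1=8(k_0+1)$ and

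$$v=\min\{2(1+C_1)w,\ 1/k_0\},\quad k=\lfloor1/v\rfloor,\quad q=\frac\eta v,\quad p=\frac{\eta+C_1a}v.$$

For small $c_0$ we have $p\le1/2$ and $\beta/v\le1/8$. Since $v\ge w/k_0$, also $\eta\beta/v\le k_0a$. Note that $\mathcal E(O_j)=\eta$.

Suppose $f$ satisfies (3). Let $d\sigma$ and $d\omega$ be the sums of $c_f$ over the special and the ordinary points, respectively. Comparing abstention with $O_j$ gives $\sigma+\omega\ge1-\beta/v$. Hence

$$\eta+\epsilon\ge\mathcal E(f)\ge\eta\sigma+(\eta+C_1a)\omega\ge\eta-k_0a+C_1a\omega.$$

Thus $\omega\le1/8$ and $1-\sigma\le1/4$, so (10) applies with $\psi=c_f$. The claim follows from $v\,\mathrm{kl}(q,p)\lesssim a^2/\tau$ and $\ln k\gtrsim\ln(e/w)$.

*The term $\tau L/a^2$.* Take a single instance and the two orthopairs "predict 0" and "abstain". If the label is 1 with probability $\eta$, then (3) forces $c_f\ge1-\beta$. If that probability is $\eta+2a$, then $c_f\ge1-\beta$ gives error at least $(1-\beta)(\eta+2a)>\eta+\epsilon$. The learner therefore distinguishes the two cases with error probabilities at most $\delta$. The Bretagnolle–Huber inequality [20] yields

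$$4\delta\ge\exp(-m\,\mathrm{kl}(\eta,\eta+2a))\ge\exp(-8ma^2/\tau).$$

*The term $d_e/a$.* Use $\mathcal O_e$ with $k=\lfloor1/(4a)\rfloor$, $v=1/k\in[4a,8a]$, $q=1$ and $p=\eta/(1-v)\le2\eta$. Then $\mathcal E(O_j)=\eta$ and $\mathcal B(O_j)=0$.

Let $\psi(x)$ be the probability that $f$ does not predict 0 at $x$, and let $\psi_j$ be its mean over the special points. Under (3),

$$\eta+\epsilon\ge\mathcal E(f)\ge p(1-v-\beta)+v(1-\psi_j).$$

So $v(1-\psi_j)\le\epsilon+2\eta\beta\le2a$, which gives $\psi_j\ge1/2$. Under (3), the mean of $\psi$ over the whole grid is also at most $\beta+v+2\tau\le1/8$. Reset $\psi$ to zero whenever that mean exceeds $1/8$. For uniform $j$ we still have $\mathbb E\psi_j\ge1/4$.

Making $(i,j_i)$ ordinary changes the law of the sample by at most $mv/d$ in total variation, and makes it independent of $j_i$. Hence $\mathbb E\psi(i,j_i)$ exceeds the expected mean of $\psi$ over row $i$ by at most $2mv/d$. Averaging over $i$ gives $1/4\le1/8+2mv/d$, so $m\gtrsim d_e/a$.

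*The term $d_e\tau/b^2$.* If $\eta<4k_0b$, then $\tau/b^2\lesssim1/a$ and the previous bound suffices. Otherwise $\eta\ge\tau/2$. Use $\mathcal O_e$ with

$$k=k_0,\quad\zeta=k_0b/\eta\le\tfrac14,\quad p=\tfrac12-\zeta,\quad q=\tfrac12+\zeta,\quad v=\eta/(k_0p).$$

Again $\mathcal E(O_j)=\eta$ and $\mathcal B(O_j)=0$. If $f$ satisfies (3), replacing its abstentions by 0 gives error at most $\eta+b$. Let $\psi$ be the probability of predicting 1. The excess error over $O_j$ is at least $2\zeta v/d\ge4b/d$ times the $\ell_1$-distance of $\psi$ from the indicator of the special points. That distance is thus at most $d/4$, and (10) applies. Since $v\,\mathrm{kl}(q,p)\lesssim b^2/\eta$, we obtain $m\gtrsim d_e\tau/b^2$. □

### D. Weak Realizability and Exact Constraints

We first return to the setting of [5]. In both corollaries the parameters range as in Theorem 2.

**Corollary 1.** *Under weak realizability, that is for $\eta=0$,*

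$$m^*=\Theta\left(\frac1\epsilon\Big(d_e+d_a\ln\frac e{\epsilon+\beta}+\ln\frac1\delta\Big)\right).$$

*This includes $\beta=0$. If $\beta\ge\epsilon$, the output can be an ordinary orthopair.*

*Proof.* Here $a=\tau=\epsilon$, $w=b$ and $\rho=1$, so (4) takes the stated form. The first case of Step 1 already gives an $a$-list of ordinary orthopairs, so Steps 2 and 3 can be skipped. Step 4 returns an ordinary orthopair because $\rho=1$. For $\beta\ge\epsilon$, (9) implies (3) directly. □

The corollary shows that (1) cannot hold as stated. Fix $d_e$, $\beta>0$ and $\delta$, and take $\epsilon\le\beta^2/d_a$. Then (1) is $O(1/\epsilon)$, whereas every learner needs $\Omega(d_a/\epsilon)$ examples. The proof in [5] treats the maximally informative orthopairs as a binary class of dimension $d_e$. However, such orthopairs may still abstain, and their error sets then depend on their boundaries.

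Leaving the class is necessary to remove the $1/\beta^2$ term. Take two instances with label 0 and masses $\frac12\pm\beta$. Take two orthopairs, each predicting 0 on one instance and abstaining on the other. A learner confined to this class must identify the heavier instance, which takes $\Omega(L/\beta^2)$ examples.

**Corollary 2.** *If $\eta,\beta>0$ and the budget must be met exactly ($\epsilon=0$), then*

$$m^*=\Theta\left(\frac{d_a+\ln(1/\delta)}{\eta\beta^2}+\frac{d_e}{\eta\beta}+\frac{\eta\,d_e}{\beta^2}\right).$$

*If $\epsilon>0$ and no excess abstention is allowed ($\beta=0$), then*

$$m^*=\Theta\left(\frac{\eta+\epsilon}{\epsilon^2}\Big(d_e+d_a\ln\frac e{\eta+\epsilon}+\ln\frac1\delta\Big)\right).$$

*Proof.* Substitute in (4), noting that $w=1$ in the first case and $w=\eta+\epsilon$ in the second. □

For example, at $\epsilon=0$ and $\beta=\eta^2$, each unit of $d_a$ costs of order $\eta^{-5}$ examples, while each unit of $d_e$ costs of order $\eta^{-3}$. A bound in terms of one combined dimension cannot express this difference.

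## IV. Conclusion

We determined the minimax sample complexity of three-way learning as a joint function of the error budget, the two tolerances, the confidence and the two dimensions. The result contains a corrected and optimal form of the main theorem of [5], and extends it beyond weak realizability. The following questions remain open.

- Theorem 2 is a worst case over all classes with given dimensions. Which further parameters determine the rate of an individual class at every budget?
- For $\eta>0$ our learner returns a randomized orthopair. What is the optimal rate when the output must be deterministic, or must belong to the class?
- Our learner enumerates traces and is not computationally efficient. Can (4) be attained with polynomially many calls to a risk minimization oracle?
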